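# SIMPLEX TABLEAU CERTIFICATES FOR UNIQUE AND ISOLATED SOLUTIONS OF MIXED INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's tableau test for uniqueness in linear programming is extended to linear programs with $n$ continuous and $k$ integer variables. The certificate consists of his multipliers, a set $F$ of rows of dual feasible tableaus and a set $R$ of rows of the given tableau, where $|F|+\lceil |R|/2\rceil\le 2^k-1$. Consequently a unique optimal solution is determined by at most $2n+(2^k-1)\max\{2,n+1\}$ inequalities, the bound on the objective included. This number is best possible for all $k$ and $n$. We also find the exact number needed to determine the affine hull of a solution set on which the integer variables are constant. For a system with exactly $s$ solutions the worst case is $2^k(n+1)+s(n-1)$ when $1\le s\le\min\{2n,2^k\}$. It exceeds the pure integer worst case by exactly $2n$ when $k\ge2$ and $s$ is large in terms of $k$ and $n$.

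AMS Subject Classification: 90C11, 90C05, 52A35

Key Words: Mixed integer programming, simplex tableau, uniqueness, Helly number

## SIGNIFICANCE AND EXPLANATION

An optimality certificate rules out better solutions but does not rule out ties. We show which tableau rows rule out ties when some variables must be integers, and how many constraints such a proof can require.

## 1. Introduction

Mangasarian [13, Theorem 1] showed that uniqueness of the solution of a linear program is decided by the degenerate block of an optimal simplex tableau. Further tests for linear programs appear in [2, 16]. Theorem 1 below extends his characterization to programs with $n$ continuous and $k$ integer variables, and reduces to it when $k=0$.

The size of a certificate is naturally measured by the number of inequalities it uses. Infeasibility can be certified by $2^k$ inequalities when $n=0$ [7, 11, 14] and by $2^k(n+1)$ in general [4, 12]. Related optimality certificates are given in [5, 6]. For uniqueness the sharp number is known at the two extremes. It is $2n$ when $k=0$, by a theorem of Steinitz [15], and $2(2^k-1)$ when $n=0$, by Aliev, Bassett, De Loera and Louveaux [1]. Pure integer systems with several solutions are studied in [1, 3, 10]. To our knowledge the mixed case has not been settled. Eliminating the continuous variables and combining [1] with [15] gives the bound $2n+2(n+1)(2^k-1)$. We show that for $n\ge1$ the second term can be halved, and that nothing more can be saved. The reason is that Mangasarian's multipliers also confine the integer variables to a half-space, on whose boundary they determine the continuous variables.

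We consider the program with real data

$$\text{Maximize } z=c^Ty+d^Tv\quad\text{subject to } Ay+Dv\le b,\ \ y\ge0,\ \ (y,v)\in\mathbb R^n\times\mathbb Z^k,\tag{1}$$

where $b\in\mathbb R^m$. We call $v$ the *integer part* of $(y,v)$. Let $x_1,\dots,x_{n+m}$ be the components of $y$ and of $b-Ay-Dv$, and for a given number $Q$ let $x_0=z-Q$. Let $\Omega$ be the set of points of $\mathbb R^n\times\mathbb Z^k$ satisfying

$$x_i\ge0,\qquad i=0,1,\dots,n+m.\tag{2}$$

If $Q$ is the optimal value of (1), then $\Omega$ is its optimal set.

We carry $v$ as a parameter in the simplex tableau. A tableau has $n$ nonbasic variables $x_j$, $j\in N\subseteq\{1,\dots,n+m\}$, and for each $i\notin N$, including $i=0$, a row

$$x_i+\sum_{j\in N}t_{ij}x_j=\beta_i(v).\tag{3}$$

The $t_{ij}$ are constants and the $\beta_i$ are affine. Setting $x_N=0$ gives the basic solution $y=Y(v)$, which is affine in $v$. The tableau is *dual feasible* if all $t_{0j}\ge0$. It is *optimal at* $\bar v\in\mathbb Z^k$, *with value* $Q$, if in addition all $\beta_i(\bar v)\ge0$ and $\beta_0(\bar v)=0$. In that case let $M_0$ be the submatrix of $(t_{ij})$ formed by the rows $i\ne0$ with $\beta_i(\bar v)=0$ and the columns $j$ with $t_{0j}=0$. By [13, Theorem 1], the linear program obtained by fixing $v=\bar v$ has a unique optimal solution if and only if

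$$p^TM_0>0\quad\text{for some } p\ge0.\tag{4}$$

Condition (4) is read as true if $M_0$ has no columns, and as false if it has columns but no rows.

Our certificates use two kinds of rows.

**Locking rows.** Given $p$ as in (4), choose $\rho\ge0$ so that $\lambda_j=\rho t_{0j}+\sum_ip_it_{ij}>0$ for all $j\in N$. Every sufficiently large $\rho$ has this property. Combining the rows (3) gives

$$\rho x_0+\sum_ip_ix_i+\sum_{j\in N}\lambda_jx_j=a(v),\tag{5}$$

where $a$ is affine and $a(\bar v)=0$. We call (5) a *locking row*. If the variables occurring in it are nonnegative, then $a(v)\ge0$, and $a(v)=0$ forces $y=Y(v)$.

**Cutting rows.** A *cutting row* is a row (3) of a dual feasible tableau in which all $t_{ij}\ge0$. Its right side $f(v)$ is nonnegative whenever the variables occurring in it are. These are the cuts of Benders [8].

We refer to locking and cutting rows by their right sides $a$ and $f$.

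Finally, let $h(k,n,s)$ be the least number with the following property: every finite system of linear inequalities with exactly $s$ solutions in $\mathbb R^n\times\mathbb Z^k$ has a subsystem of at most that size with the same solutions. In the terminology of [3] this is the quantitative Helly number of $\mathbb R^n\times\mathbb Z^k$.

In outline, we prove the following.

1. Uniqueness in (1) is characterized by one locking row and further sets of rows $F,R$ with $|F|+\lceil|R|/2\rceil\le2^k-1$ (Theorem 1).
2. $h(k,n,1)=2n+(2^k-1)\max\{2,n+1\}$. A similar exact formula holds for solution sets of any dimension that have a single integer part (Theorem 2).
3. If (1) has optimal solutions, at most $2^k$ locking and cutting rows characterize when all of them are isolated (Theorem 3).
4. $h(k,n,s)=2^k(n+1)+s(n-1)$ for $1\le s\le\min\{2n,2^k\}$, and $h(k,n,s)=h(k,0,s)+2n$ for $k\ge2$ and $s$ large in terms of $k,n$. For the remaining $s$ we obtain bounds only (Theorem 4).

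## 2. Uniqueness of Solution

We first record two facts about the rows just defined.

**Lemma 1.** Let (3) be optimal at $\bar v$ with value $Q$.

(i) If (4) holds, this tableau has a locking row in which at most $2n$ of the $x_i$ occur.

(ii) There are finitely many cutting rows, and at most $n+1$ of the $x_i$ occur in each. If $v\in\mathbb Z^k$ is not the integer part of a point of $\Omega$, then $f(v)<0$ for some cutting row $f$.

**Proof.** (i) Let $M_0$ have $n_0$ columns. By Carathéodory's theorem for cones, $p$ can be chosen with at most $n_0$ positive components. If $n_0=n$, take $\rho=0$, so that at most $2n$ variables occur. Otherwise at most $1+n_0+n\le2n$ occur.

(ii) Only the last assertion needs proof. Fix $v$ and run the dual simplex method from (3) with a finite pivoting rule [9]. It may stop at a row $i\ne0$ with negative right side and nonnegative entries, which is the required row. Otherwise it stops at a dual feasible tableau whose basic solution satisfies $x_i\ge0$ for all $i\ne0$. This solution is not in $\Omega$, so row $0$ has a negative right side. ∎

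The next lemma is the relaxation argument of Bell [7] and Scarf [14], also used in [1, 3]. We state it in a form that can be applied repeatedly.

**Lemma 2.** Let $X$ be a finite subset of a Euclidean space, and let a finite family of affine functions be given such that at each point of $X$ some member is negative. Then there exist a subfamily $G$, distinct points $\xi_g\in X$ for $g\in G$, and a convex set $O$ with the following properties.

(i) $O\cap X=\emptyset$, and $O$ contains every point at which all members of $G$ are nonnegative.

(ii) Every convex combination, with positive weights, of two or more distinct points of $O\cup\{\xi_g:g\in G\}$ lies in $O$.

**Proof.** Put $\tilde g=g+\theta_g$, with $\theta_g>0$ so small that at each point of $X$ some $\tilde g$ is nonpositive. We process the functions one at a time, preserving this property. Let $X_g$ be the set of points of $X$ at which all the other retained functions $\tilde g'$ are positive. Then $\tilde g\le0$ on $X_g$. If $X_g$ is empty, discard $g$. Otherwise raise $\theta_g$ until $\max_{X_g}\tilde g=0$, and let $\xi_g$ be a maximizer.

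Later steps only discard or increase other functions. So at the end $\tilde g(\xi_g)=0$ and $\tilde g'(\xi_g)>0$ for all retained $g'\ne g$. Let $O$ be the set where all retained $\tilde g$ are positive. Then (i) holds. On $O\cup\{\xi_{g'}:g'\in G\}$ the function $\tilde g$ is nonnegative and vanishes only at $\xi_g$, which gives (ii). ∎

Call two integer vectors *congruent* if they agree modulo $2$, and two points of $\mathbb R^n\times\mathbb Z^k$ congruent if their integer parts are. There are $2^k$ congruence classes. As in [7, 11, 14], we use the fact that congruent integer vectors have an integer midpoint.

**Theorem 1** (Uniqueness of a mixed integer optimal solution). Let (3) be optimal at $\bar v$ with value $Q$, and let $\bar y=Y(\bar v)$. Then $(\bar y,\bar v)$ is the unique optimal solution of (1) if and only if (4) holds and, for some (equivalently, every) locking row $a$ formed from this tableau at $\bar v$, there are a set $F$ of cutting rows and a set $R$ of rows of (3) such that

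$$|F|+\lceil|R|/2\rceil\le2^k-1\tag{6}$$

and, for every $v\in\mathbb Z^k\setminus\{\bar v\}$,

$$a(v)\ge0\ \text{ and }\ f(v)\ge0\ \ (f\in F)\quad\Longrightarrow\quad a(v)=0\ \text{ and }\ \beta_i(v)<0\text{ for some }i\in R.\tag{7}$$

**Proof.** The point $(\bar y,\bar v)$ is the unique optimal solution exactly when $\Omega=\{(\bar y,\bar v)\}$.

**(Necessity)** Condition (4) holds by [13, Theorem 1]. Fix any locking row $a$, and let $V$ be the set of integer points of a cube centered at $\bar v$.

The set $X_1=\{v\in V:a(v)>0\}$ does not contain $\bar v$. By Lemma 1(ii) we may apply Lemma 2 to $X_1$ and the cutting rows. We obtain a family $F$, points $\xi_f$ and a convex set $O_1$. Put

$$U=\{v\in V\cap O_1:\ a(v)\ge0\}.$$

Then $\bar v\in U$. Since $O_1$ misses $X_1$, the function $a$ vanishes on $U$.

If $v\in X_2=U\setminus\{\bar v\}$, then $(Y(v),v)\notin\Omega$, so some $\beta_i(v)$ is negative. Apply Lemma 2 to $X_2$ and the functions $\beta_i$. We obtain an index set $R$, points $\eta_i\in X_2$ and a convex set $O_2$. Since all $\beta_i(\bar v)\ge0$, we have $U\cap O_2=\{\bar v\}$.

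Any $v\in V\setminus\{\bar v\}$ satisfying the hypothesis of (7) lies in $O_1$, hence in $X_2$, hence outside $O_2$. So (7) holds on $V\setminus\{\bar v\}$. To prove (6) we make two observations.

(P1) *No $\xi_f$ is congruent to another $\xi_{f'}$ or to a point of $U$.* Otherwise the midpoint is a point of $V$ with $a>0$, so it lies in $X_1$. By Lemma 2(ii) it also lies in $O_1$, which is impossible.

(P2) *No $\eta_i$ is congruent to $\bar v$, and no three of the $\eta_i$ are mutually congruent.* Suppose that two distinct points among $\bar v$ and the $\eta_i$ are congruent. Their midpoint lies in $U$ by convexity and in $O_2$ by Lemma 2(ii), so it equals $\bar v$. Thus neither point is $\bar v$, and each determines the other.

It follows that the class of $\bar v$ contains no $\xi_f$ and no $\eta_i$. Every other class contains either one $\xi_f$ and no $\eta_i$, or no $\xi_f$ and at most two $\eta_i$. This proves (6).

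There are only finitely many pairs $(F,R)$. Hence one pair occurs for arbitrarily large cubes, and this pair satisfies (7) for all integer $v\ne\bar v$.

**(Sufficiency)** Let $(y,v)\in\Omega$. Then $a(v)\ge0$ and $f(v)\ge0$ for $f\in F$. If $v\ne\bar v$, then (7) gives $a(v)=0$, so $x_N=0$ by (5). By (3) and (7), $x_i=\beta_i(v)<0$ for some $i\in R$, a contradiction. Hence $v=\bar v$, and $a(\bar v)=0$ gives $y=\bar y$. ∎

**Remark 1.** For $k=0$, condition (7) is vacuous and Theorem 1 is the theorem of [13]. For $k\ge1$, condition (7) involves only the integer variables, but we make no claim about the time needed to find or check it. The sufficiency proof uses only those inequalities (2) whose variables occur in $a$ or in a member of $F$, or whose indices are in $R$. With $a$ chosen as in Lemma 1, their number is at most

$$2n+(n+1)|F|+|R|\ \le\ 2n+(2^k-1)\max\{2,n+1\}.$$

Example 1 shows that the right side of (6) cannot be lowered.

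**Remark 2.** Let $n=0$ and $d\ne0$. Taking $p=0$ and $\rho=1$ gives $a=x_0$. The points $\eta_i$ then lie on a hyperplane through $\bar v$, whose integer points meet at most $2^{k-1}$ classes. So at most $2^{k-1}-1$ classes contain two of the $\eta_i$, and $|F|+|R|\le3\cdot2^{k-1}-2$. Thus a unique optimal solution of a pure integer program with nonzero objective remains the unique optimal solution under some $3\cdot2^{k-1}-2$ or fewer of the constraints. Example 2 shows that this is sharp.

The same argument applies when the integer variables are unique but the continuous variables are not. We use Steinitz's theorem [15]: a finite set of vectors that positively spans a subspace of dimension $\ell$ has a subset of at most $2\ell$ vectors that does so.

**Theorem 2** (Exact size of the certificate). Let a finite system of linear inequalities have the solution set $\Phi\times\{\bar v\}$ in $\mathbb R^n\times\mathbb Z^k$, where $\Phi$ is nonempty and has dimension $r$. Then there is a subsystem of at most

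$$2(n-r)+(2^k-1)\max\{n+1,\ 2r+2\}\tag{8}$$

inequalities all of whose solutions in $\mathbb R^n\times\mathbb Z^k$ lie in $(\operatorname{aff}\Phi)\times\{\bar v\}$. This number is best possible for all $k\ge0$ and $0\le r\le n$. In particular,

$$h(k,n,1)=2n+(2^k-1)\max\{2,n+1\}.$$

**Proof.** Write the inequalities as $x_i\ge0$, and let $\gamma_i$ be the gradient of $x_i$ with respect to $y$. Let $E$ be the subspace parallel to $\operatorname{aff}\Phi$. At a relative interior point of $\Phi$ the cone of feasible directions is $E$. By Farkas' lemma, the gradients of the inequalities active there positively span $E^\perp$. Choose a set $J$ of at most $2(n-r)$ of these inequalities whose gradients still do so.

There are $\lambda_i>0$ with $\sum_{i\in J}\lambda_i\gamma_i=0$. Hence $a=\sum_{i\in J}\lambda_ix_i$ depends on $v$ alone, and $a(\bar v)=0$. Choose $J'\subseteq J$ whose gradients form a basis of $E^\perp$. The solutions of $x_{J'}=0$ have the form $y=Y(v)+w$ with $w\in E$ and $Y$ affine, and $Y(\bar v)+E=\operatorname{aff}\Phi$.

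Consider any finite system of linear inequalities in $\ell$ real unknowns with constant terms affine in $v$. The nonnegative multipliers that cancel the unknowns form a pointed polyhedral cone. Its extreme rays give finitely many affine functions of $v$, each combining at most $\ell+1$ inequalities. By Farkas' lemma, the system is solvable exactly when all these functions are nonnegative at $v$.

Apply this to the given system, with $\ell=n$, to obtain functions $f$. Apply it to the system in $w$ obtained by substituting $y=Y(v)+w$, with $\ell=r$, to obtain functions $\beta_i$. All these functions are nonnegative at $\bar v$. At every other integer point, each of the two families has a negative member. Together with $a(\bar v)=0$, these are the only properties used to derive (6) and (7) in Theorem 1. So there are subfamilies $F$ and $R$ satisfying (6) and (7).

Retain $J$ and the inequalities that are combined in the members of $F$ and $R$. Their number is at most $2(n-r)+(n+1)|F|+(r+1)|R|$, which by (6) is at most (8).

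Let $(y,v)\in\mathbb R^n\times\mathbb Z^k$ satisfy the retained inequalities. Then $a(v)=0$, either by (7) or because $v=\bar v$. Hence $x_J=0$ and $y\in Y(v)+E$. Therefore $\beta_i(v)\ge0$ for all $i\in R$. Now (7) forces $v=\bar v$, and so $y\in\operatorname{aff}\Phi$.

Example 1 attains (8) when $n+1>2r+2$, and Example 2 attains it otherwise. ∎

**Remark 3.** By [3, Lemma 8], the number $h(k,n,s)$ is unchanged if the half-spaces in its definition are replaced by arbitrary convex sets. Hence the formula for $h(k,n,1)$, and Theorem 4 below, also apply to the maximization of a quasiconcave function over $\mathbb R^n\times\mathbb Z^k$ under finitely many convex constraints. The optimal upper level set is counted as one constraint.

## 3. Isolated Solutions and Finite Solution Sets

By convexity, an optimal solution of (1) is isolated exactly when no other optimal solution has the same integer part. There may be infinitely many isolated solutions, but a bounded number of tableaus accounts for all of them. The following result is a counterpart, for ties, of the optimality certificates in [5, 6].

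**Theorem 3** (Isolation of all optimal solutions). Suppose that (1) attains its optimal value $Q$. All its optimal solutions are isolated if and only if there are a set $L$ of locking rows and a set $F$ of cutting rows, with $|L|+|F|\le2^k$, such that for every $v\in\mathbb Z^k$

$$a(v)\ge0\ \ (a\in L)\ \text{ and }\ f(v)\ge0\ \ (f\in F)\quad\Longrightarrow\quad a(v)=0\text{ for some }a\in L.\tag{9}$$

The locking rows can be chosen with at most $2n$ variables each.

**Proof. (Necessity)** At the integer part of each point of $\Omega$ there is an optimal tableau with value $Q$, and it satisfies (4). Only finitely many pairs consisting of a tableau and a row set for $M_0$ arise. For each pair fix one locking row as in Lemma 1(i). At every point of $\Omega$, some member of this finite supply vanishes.

Let $V$ be the set of integer points of a cube centered at the origin, and let $\Omega_V$ consist of the points of $\Omega$ with integer part in $V$. Let $L$ be a minimal subset of the supply such that some member of $L$ vanishes at each point of $\Omega_V$. Call a point of $\Omega_V$ *private* to $a$ if $a$ is the only member of $L$ that vanishes there. By minimality, each $a\in L$ has a private point.

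(P3) *Points private to different members of $L$ are not congruent.* Otherwise their midpoint lies in $\Omega_V$, so some member of $L$ vanishes there. That member is nonnegative at both points and hence vanishes at both, a contradiction.

No point of $X_1=\{v\in V:a(v)>0\text{ for all }a\in L\}$ is the integer part of a point of $\Omega$. Lemmas 1(ii) and 2 give a set $F$ of cutting rows, points $\xi_f\in X_1$ and a convex set $O_1$. Put

$$U=\{v\in V\cap O_1:\ a(v)\ge0\text{ for all }a\in L\}.$$

This set contains the integer parts of all points of $\Omega_V$. It misses $X_1$, so some member of $L$ vanishes at each of its points. Thus (9) holds on $V$.

Property (P1) holds with the same proof as before. By (P1) and (P3), the points $\xi_f$ and one private point for each $a\in L$ lie in distinct classes. Hence $|L|+|F|\le2^k$. Some pair $(L,F)$ occurs for arbitrarily large cubes, and it satisfies (9) on $\mathbb Z^k$.

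**(Sufficiency)** Let $Y_a$ denote the basic solution of the tableau from which $a$ was formed. If $v$ is the integer part of a point of $\Omega$, then (9) gives an $a\in L$ with $a(v)=0$. By (5), every point of $\Omega$ with integer part $v$ equals $(Y_a(v),v)$. ∎

We turn to finite solution sets and use two results on the pure integer case. First, a polytope with vertices in $\mathbb Z^k$ that contains exactly $i$ further integer points has at most $h(k,0,i)$ vertices [3, inequality (7)]. Second, by [3, Theorem 4],

$$\big\lfloor(s/(2\ell))^{1/(\ell+1)}\big\rfloor^{\ell-1}\le h(\ell,0,s)\le(3\ell)^{5\ell}s^{(\ell-1)/(\ell+1)}\qquad(\ell,s\ge1).\tag{10}$$

**Theorem 4** (Finite solution sets). Let $k,n,s\ge1$ and $H=2^k(n+1)+(n-1)\min\{s,2^k\}$.

(i) If $s\le2n$, then $h(k,n,s)\le H$. If also $s\le2^k$, then $h(k,n,s)=2^k(n+1)+s(n-1)$.

(ii) For every $s$,
$$h(k,0,s)+2n\ \le\ h(k,n,s)\ \le\ H+\max_{0\le i\le s}h(k,0,i).$$

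(iii) For each $k\ge2$ there is a constant $C_k$ such that $h(k,n,s)=h(k,0,s)+2n$ whenever $s\ge C_k\,n^{(k+1)/(k-1)}$.

**Proof.** Take a system with exactly $s$ solutions. Its gradients with respect to $y$ span $\mathbb R^n$, since otherwise the solution set would contain a line. Use the slacks of $n$ inequalities with independent gradients as new continuous variables. The system then has the form (2) with zero objective and $Q=0$, and the trivial inequality $x_0\ge0$ can be dropped from any subsystem. All solutions are isolated.

Carry out the construction of Theorem 3 with a cube so large that $\Omega_V=\Omega$. Since $|L|\le\min\{s,2^k\}$ and $|L|+|F|\le2^k$, the rows in $L$ and $F$ use at most

$$2n|L|+(n+1)|F|\le H\tag{11}$$

inequalities.

Let $W$ be the set of points $(y,v)$ with $v\in U$ such that $y=Y_a(v)$ for every $a\in L$ vanishing at $v$. Then $\Omega\subseteq W$. The set $W$ has at most one point with a given integer part, so it is finite.

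Consider a convex combination, with positive weights, of points of $W$, and suppose that it lies in $\mathbb R^n\times\mathbb Z^k$. Its integer part lies in $U$. Any $a\in L$ vanishing there vanishes at all the points combined. Since $Y_a$ is affine, the combination lies in $W$.

Apply Lemma 2 to $W\setminus\Omega$ and the functions $x_i$. We obtain an index set $R$, points $\eta_i\in W\setminus\Omega$ and a convex set $O_2$ with $W\cap O_2=\Omega$. Lemma 2(ii) and the preceding paragraph give the following property.

(P4) *If a convex combination, with positive weights, of two or more distinct points of $\Omega\cup\{\eta_i:i\in R\}$ lies in $\mathbb R^n\times\mathbb Z^k$, then it lies in $\Omega$.*

Retain the inequalities used by $L$ and $F$ and those indexed by $R$. A point with $v\in V$ that satisfies them lies in $W\cap O_2=\Omega$. Some subsystem occurs for arbitrarily large cubes, and that subsystem has solution set $\Omega$. For the upper bounds in (i) and (ii) it therefore suffices to count the retained inequalities for a fixed $V$.

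**(i)** Any $t\ge2$ distinct points have at least $2t-3$ distinct pairwise midpoints. To see this, order the points by a generic linear function and take the pairs $(1,2),\dots,(1,t),(2,t),\dots,(t-1,t)$. Counting midpoints within a congruence class is also the starting point of [10].

We charge the retained inequalities to congruence classes. Charge those of $f\in F$ to the class of $\xi_f$, and the inequality $i\in R$ to the class of $\eta_i$.

Consider a class that misses $\Omega$. By (P1) it contains either one $\xi_f$ and no $\eta_i$, or no $\xi_f$ and some number $t$ of the $\eta_i$. In the second case, if $t\ge2$, then (P4) gives $2t-3\le s\le2n$, so $t\le n+1$. In either case the class is charged at most $n+1$.

A class that meets $\Omega$ contains no $\xi_f$, by (P1). If it contains $t\ge1$ of the $\eta_i$, apply (P4) to these points together with one solution in the class. This gives $2(t+1)-3\le2n$, so $t\le n$.

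It remains to charge the at most $2n$ inequalities of each $a\in L$. There are two cases.

*The row $a$ has exactly one private point $\zeta$.* Suppose that some $\eta_i$ is congruent to $\zeta$. By (P4) their midpoint is a solution different from $\zeta$. Every member of $L$ that vanishes at the midpoint also vanishes at $\zeta$, and therefore equals $a$. So the midpoint is a second private point of $a$, which is impossible. The class of $\zeta$ thus contains no $\eta_i$, and we charge all the inequalities of $a$ to it.

*The row $a$ has two distinct private points.* Their integer parts differ. Every point of $\mathbb R^n\times\mathbb Z^k$ on the segment joining them is a solution private to $a$. Two consecutive such points are not congruent. Charge at most $n$ inequalities of $a$ to each of their two classes.

By (P3), no class is charged by two locking rows. So every class meeting $\Omega$ is charged at most $2n$ in all. If there are $\sigma$ such classes, then $\sigma\le\min\{s,2^k\}$, and the total charge is at most

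$$2n\sigma+(n+1)(2^k-\sigma)\le H.$$

Example 1 gives equality when $s\le2^k$.

**(ii)** The integer parts of the $\eta_i$ are distinct. Let $\Pi$ be their convex hull. If the integer part of some $\eta_i$ were a convex combination of the others, (P4) would give a solution with the same integer part as $\eta_i$. This is impossible, because both points would lie in $W$. So $\Pi$ has $|R|$ vertices. By (P4), every other integer point of $\Pi$ is the integer part of a solution. Hence $|R|\le\max_{0\le i\le s}h(k,0,i)$, and (11) gives the upper bound.

For the lower bound, take a pure integer system with $s$ solutions that needs $h(k,0,s)$ inequalities, and append the $2n$ inequalities $\pm y_j\ge0$.

**(iii)** Take $L$ and $F$ as in the statement of Theorem 3. For $a\in L$, the integer zeros of $a$ form a translate of a lattice of some rank $\ell_a$. Here $\ell_a\le k-1$ unless $a$ is identically zero. Substituting $y=Y_a(v)$ in (2) and restricting $v$ to this translate gives a pure integer system in $\ell_a$ variables. It has $s_a$ solutions, where $1\le s_a\le s$. Select at most $h(\ell_a,0,s_a)$ of its inequalities that have the same solutions. None are needed if $\ell_a=0$.

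If some $a\in L$ is identically zero, its inequalities force $y=Y_a(v)$ for every $v$. Together with those selected for $a$ they determine $\Omega$, and their total number is at most $2n+h(k,0,s)$.

Otherwise retain the inequalities used by $L$ and $F$ and all the selected ones. By (9) and (5) they determine $\Omega$. By (10) and (11) their number is at most

$$2^{k+1}n+2^k(3k)^{5k}s^{(k-2)/k}.\tag{12}$$

For $s\ge2k$, the lower bound in (10) gives $h(k,0,s)\ge c_ks^{(k-1)/(k+1)}$, with $c_k>0$ depending only on $k$. Since $(k-2)/k<(k-1)/(k+1)$, the quantity (12) is at most $h(k,0,s)$ when $s\ge C_kn^{(k+1)/(k-1)}$ and $C_k$ is large enough. The lower bound in (ii) completes the proof. ∎

## 4. Outcomes and Examples

Table 1 lists the exact worst cases, with the earlier results first. The examples after it supply the lower bounds used above.

**Table 1**

| What is certified | Range | Inequalities needed | Source |
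|---|---|---|---|
| No solution | all $k,n$ | $2^k(n+1)$ | [4, 12] |
| One solution | $k=0$ | $2n$ | [15] |
| One solution | $n=0$ | $2(2^k-1)$ | [1] |
| One solution | $n\ge1$ | $2^k(n+1)+n-1$ | Theorem 2 |
| Affine hull, of dimension $r$, with one integer part | $0\le r\le n$ | $2(n-r)+(2^k-1)\max\{n+1,2r+2\}$ | Theorem 2 |
| $s$ solutions | $k\ge1$, $1\le s\le\min\{2n,2^k\}$ | $2^k(n+1)+s(n-1)$ | Theorem 4(i) |
| $s$ solutions | $k\ge2$, $n\ge1$, $s\ge C_kn^{(k+1)/(k-1)}$ | $h(k,0,s)+2n$ | Theorem 4(iii) |

A *witness* for an inequality is a point of $\mathbb R^n\times\mathbb Z^k$ that violates it and satisfies all the others. We write $e$ for a vector of ones and $e_j$ for a unit vector.

**Example 1** (One locking or cutting row for every class). This modifies the familiar combination of a cube and a simplex, which attains the infeasibility bound $2^k(n+1)$. Let $n\ge1$ and let $T\subseteq\{0,1\}^k$ have $s\ge1$ elements. For $u\in\{0,1\}^k$ put

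$$\delta_u(v)=(n+1)\Big(\sum_{u_i=0}v_i+\sum_{u_i=1}(1-v_i)\Big),$$

and impose the following group of inequalities:

$$-\delta_u(v)\le y_j\le\delta_u(v)\quad(1\le j\le n)\qquad\text{if }u\in T,$$

$$y_j\ge1-\delta_u(v)\quad(1\le j\le n),\qquad e^Ty\le\delta_u(v)\qquad\text{if }u\notin T.$$

The group of $u$ implies $\delta_u(v)\ge0$ if $u\in T$, and $\delta_u(v)>0$ if $u\notin T$. Given $v\in\mathbb Z^k$, let $u_i=1$ if $v_i\ge1$ and $u_i=0$ otherwise. Then $\delta_u(v)\le0$, with equality only if $v=u$. So every solution has the form $(0,u)$ with $u\in T$.

At $v=u\in\{0,1\}^k$ we have $\delta_{u'}(v)\ge n+1$ for $u'\ne u$. All groups other than that of $u$ therefore hold whenever $\max_j|y_j|\le n$ and $e^Ty\le n+1$. In particular there are exactly $s$ solutions. Moreover each inequality in the group of $u$ has a witness with $v=u$. Take $y=\pm e_j$ if $u\in T$, and $y=e-ne_j$ or $y=e$ if $u\notin T$. Thus all

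$$2ns+(n+1)(2^k-s)=2^k(n+1)+s(n-1)$$

inequalities are needed.

Now let $T=\{0\}$. Use $y_j+\delta_0(v)$ as the nonnegative variables, and replace the inequality $\delta_0(v)-y_1\ge0$ by the objective $z=\delta_0(v)-y_1$. This gives a program (1) whose system (2), with $Q=0$, is the one above. Only $2n$ inequalities are active at the solution, so every locking row uses at most $2n$. The count in Remark 1 forces $(n+1)|F|+|R|\ge(n+1)(2^k-1)$, and hence equality in (6).

Finally, keep $T=\{0\}$, let $r<n$, and delete from the group of $0$ the inequalities with $j\le r$. The remaining ones still imply $\delta_0(v)\ge0$. The solution set has integer part $0$ and dimension $r$. The witnesses of the remaining $2(n-r)+(n+1)(2^k-1)$ inequalities lie outside its affine hull.

**Example 2** (Two groups for every nonzero class). Let $0\le r\le n$. Begin with the inequalities $|v_i|\le1$ and $|v_i-v_j|\le1$. Their integer solutions are $0$ and the $2(2^k-1)$ points $\omega=\varepsilon u$, where $\varepsilon=\pm1$ and $0\ne u\in\{0,1\}^k$. For each such $\omega$ put

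$$g_\omega(v)=k\,e^Tu-1-\varepsilon\Big(k\sum_{u_i=1}v_i-\sum_{u_i=0}v_i\Big),\qquad G_\omega=(r+2)g_\omega+r+1.$$

Among these integer solutions, the expression in parentheses equals $k\,e^Tu$ at $u$. It is a smaller integer at every other zero-one vector, and it is at most $k-1$ at the negative of any zero-one vector. Hence $G_\omega(\omega)=-1$, while $G_\omega\ge r+1$ at $0$ and at every $\omega'\ne\omega$.

For each $\omega$ impose

$$y_j\ge-G_\omega(v)\quad(1\le j\le r),\qquad y_1+\dots+y_r\le G_\omega(v),$$

and also impose $\pm y_j\ge0$ for $j>r$. The group of $\omega$ implies $G_\omega(v)\ge0$. So the solution set has integer part $0$ and dimension $r$.

Witnesses for the group of $\omega$ have $v=\omega$, $y_j=0$ for $j>r$, and $(y_1,\dots,y_r)$ equal to $e-(r+1)e_j$ or to $e$. Witnesses for the inequalities $\pm y_j\ge0$ are the points $(\mp e_j,0)$. All these points lie outside the affine hull of the solution set. Thus $2(n-r)+(2r+2)(2^k-1)$ inequalities are needed.

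For $n=r=0$ this lower bound is the one obtained in [1]. In that case, with $k\ge1$, take the objective $z=v_k$. Exactly $3\cdot2^{k-1}-2$ of the witnesses $\omega$ have $z\ge0$, which proves the sharpness asserted in Remark 2.

**Example 3** (The hypothesis $s\le2n$ in Theorem 4(i) cannot be dropped). Let $n=1$ and $k=2$, and consider the nine inequalities

$$|y|\le v_1,\quad|y|\le v_2,\quad|y|\le2-v_1-v_2,\quad v_1+v_2\ge1,\quad v_1\le1,\quad v_2\le1.$$

There are three solutions, namely $y=0$ with $v=(1,0)$, $(0,1)$ or $(1,1)$. Taking $y=\pm1$ at these three values of $v$ gives witnesses for the first six inequalities. Taking $y=0$ with $v=(0,0)$, $(2,0)$ and $(0,2)$ gives witnesses for the last three. Hence $h(2,1,3)\ge9$, whereas $H=8$.
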